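# Ackermannian Complexity of the Fixed-Radius Interior Ellipsoid Method in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The interior ellipsoid method maximizes a concave dual function over Dikin's ellipsoid at the current point and moves to the maximizer. R. Polyak linked this method to the Lagrangian Transformation. He reported evidence that in some instances it converges linearly, with a ratio depending only on the number $q$ of multipliers.

We study its worst-case complexity for a fixed radius $r$. The method starts at $(1,\dots,1)$, the dual function is 1-Lipschitz, and its initial level set lies in $[0,3]^q$. Let $F_k$ be the $k$-th function of the fast-growing hierarchy, so that $F_2$ is exponential and $F_3$ is a tower of exponentials.

There are absolute constants $r_0$ and $C$ such that, if $r\le r_0$ and $1\le k\le q/2-C\ln(q/r)$, accuracy $2^{-x}$ can require $F_k(x)$ steps for all large $x$. If $r\le10^{-4}/\sqrt q$, then $F_{\lfloor q/2\rfloor+4}(x)$ steps suffice for all large $x$.

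**Keywords:** Interior Ellipsoid Method; Affine Scaling; Lagrangian Transformation; Lower Complexity Bounds; Fast-Growing Hierarchy.

**Mathematics Subject Classifications:** 90C25; 90C51; 90C60

## 1 Introduction

Dikin's affine scaling method [4] optimizes a linear function over an ellipsoid inscribed in the nonnegative orthant. Its extension to convex quadratic objectives, due to Ye and Tse [17], is known as the interior ellipsoid method (IEM). Matioli and Gonzaga [8] and Polyak [13] found the same step on the dual side of multiplier methods, where the objective is a general concave function.

Lemma 3 of [13] gives a decrease of the dual gap by a fraction proportional to $1/\sqrt q$. Its proof uses that no multiplier is below half of its optimal value. The last section of [13] points to a linear rate depending only on $q$, and leaves the complexity of the IEM as a stand-alone method for later work. We take up this question for Dikin's rule of a fixed radius.

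Convergence of the IEM is known for convex quadratic programs [11], [15]. Its trust region version has been analyzed for more general objectives under nondegeneracy [12]. Two close relatives have good uniform bounds for all convex objectives. These are the proximal method with the logarithmic barrier, analyzed by De Marchi, Malitsky and Taylor [3], and the method that uses Euclidean balls instead of ellipsoids [6].

On the negative side, long-step affine scaling can fail [7], affine scaling trajectories can follow all vertices of a Klee–Minty cube [10], and path-following methods can need exponentially many steps [1], [2]. We know of no published lower bound for the IEM that grows faster than exponentially.

Our results concern the normalized problems described in Section 2.

First, for every $r\le r_0$, the number of steps reaches level $q/2-O(\ln(q/r))$ of the fast-growing hierarchy. Consequently, if also $\ln(1/r)=o(q)$, there is no primitive recursive complexity bound in $q$ and $1/\epsilon$.

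Second, for $r\le10^{-4}/\sqrt q$, the number of steps is below level $q/2+4$. For radii of order $1/\sqrt q$ covered by both results, the two levels differ by $O(\ln q)$.

Finally, for $r\le10^{-4}/\sqrt q$, each run does eventually converge with ratio $1-r/\sqrt q$. So the linear rate suggested in [13] holds asymptotically, but it cannot be made uniform over the problem class.

Several of our tools come from elsewhere. Building a function from a prescribed trajectory is the convex interpolation technique (see [16]). Designing the trajectory in logarithmic coordinates follows the spirit of [1], [2], and our nested cycles resemble Klee–Minty paths. The counter in Lemma 4 is a continuous version of the long bad sequences for Dickson's lemma [5], [9]. The induction in Section 6 is related to the arguments in [5] and [14].

Section 2 states the assumptions. Section 3 studies a single step, and Section 4 constructs the path that the method will follow. The lower and upper bounds are proved in Sections 5 and 6. Section 7 discusses their scope.

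## 2 Problem Formulation and Basic Assumptions

Let $\mathbf 1=(1,\dots,1)$. Products and quotients of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. We consider the problem

$$(D)\qquad d^*=\max\{d(\lambda)\mid\lambda\in\mathbb R^q_+\}$$

under two assumptions.

**A1.** The function $d:\mathbb R^q\to\mathbb R$ is concave and 1-Lipschitz.

**A2.** The level set $\{\lambda\in\mathbb R^q_+: d(\lambda)\ge d(\mathbf 1)\}$ lies in $[0,3]^q$.

The IEM with radius $0<r\le1/2$ is

$$\lambda^0=\mathbf 1,\qquad\lambda^{s+1}\in\operatorname{Argmax}\{d(\lambda)\mid\|\lambda/\lambda^s-\mathbf 1\|\le r\}.\tag{1}$$

The values $d(\lambda^s)$ do not decrease, so all iterates lie in $(0,3]^q$.

Every such problem comes from a convex program. Put

$$f(y)=\max\{d(\lambda)+(\lambda,y)\mid\lambda\in[-1,7]^q\}.$$

This function is finite, convex and coercive. Hence $\min\{f(y)\mid y\ge0\}$ has a nonempty bounded optimal set and satisfies the Slater condition. By Fenchel duality, its dual function equals $d$ on $[-1,7]^q$, and this box contains all the ellipsoids in (1).

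We write

$$d_s=d(\lambda^s),\qquad\Delta_s=d^*-d_s,\qquad v^s=\lambda^{s+1}/\lambda^s-\mathbf 1.$$

**Definition 1.** *The complexity $\mathcal N(q,r,\epsilon)$ is the supremum of all $N$ such that $\Delta_N>\epsilon$ for some $d$ satisfying A1–A2 and some run of (1).*

The fast-growing hierarchy is defined by

$$F_0(x)=x+1,\qquad F_{k+1}(x)=F_k^{x+1}(x),$$

where the superscript denotes iteration. These functions are nondecreasing in $k$ and increasing in $x$. We have $F_1(x)=2x+1$ and $F_2(x)\ge2^x$. Every primitive recursive function of $x_1,\dots,x_n$ is bounded by $F_j^\kappa(\max_ix_i)$ for some fixed $j$ and $\kappa$ (see [5, Section 5.2]).

## 3 Interior Ellipsoid Step

Fix an optimal $\lambda^*$ and put $P_s=\sum_i\lambda_i^*/\lambda_i^s$.

**Lemma 1.** *Let $\Delta_{s+1}>0$. Then $\|v^s\|=r$, and there is $m_s>0$ such that $g^s=m_sv^s/\lambda^s$ is a supergradient of $d$ at $\lambda^{s+1}$. Moreover:*

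*1) $d_{s+1}-d_s\ge r^2m_s$, and for every $z$*

$$d(z)-d_{s+1}\le m_s\big[(v^s,z/\lambda^s-\mathbf 1)-r^2\big];\tag{2}$$

*2) $(1-r^2)^{s-a}\Delta_{s+1}/m_s\le P_a+\sqrt q/r$ for $0\le a\le s$;*

*3) $P_a\le3q+6q\sum_{j<a}m_j^{-1}$ for $0\le a\le s$.*

*Proof.* Some supergradient at $\lambda^{s+1}$ lies in the normal cone of the ellipsoid. It is nonzero because $\lambda^{s+1}$ is not optimal. This gives $\|v^s\|=r$ and the form of $g^s$.

1) Inequality (2) is the supergradient inequality. The other claim is its case $z=\lambda^s$.

2) The identity $(1+v)^{-1}=1-v+v^2/(1+v)$ gives

$$P_{j+1}\le P_j-(v^j,\lambda^*/\lambda^j)+r^2P_{j+1}.$$

By (2), $(v^j,\lambda^*/\lambda^j)\ge\Delta_{j+1}/m_j-r\sqrt q$. Hence

$$(1-r^2)(P_{j+1}+\sqrt q/r)+\Delta_{j+1}/m_j\le P_j+\sqrt q/r.$$

Apply this for $j=a,\dots,s$.

3) By A1,

$$\frac1{\lambda_i^{j+1}}-\frac1{\lambda_i^j}=-\frac{g_i^j}{m_j(1+v_i^j)}\le\frac2{m_j}.$$

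Sum over $j$ and use $\lambda_i^*\le3$. $\square$

The next lemma goes in the opposite direction. Take a finite sequence $\lambda^a=\mathbf 1,\dots,\lambda^N$ in $(0,2]^q$ with $\|v^s\|=r$, and numbers $m_s>0$ for $a\le s<N$. Define

$$g^s=m_s\frac{v^s}{\lambda^s},\qquad d_s=r^2\sum_{a\le j<s}m_j,\qquad A_s(\lambda)=d_s+(g^s,\lambda-\lambda^s).$$

The inequality $A_s(\lambda^t)\ge d_t$ can be written as

$$\Phi(s,t):=(v^s,\lambda^t/\lambda^s-\mathbf 1)\ge\frac{d_t-d_s}{m_s}.\tag{3}$$

It is an equality for $t=s$ and $t=s+1$.

**Lemma 2.** *Suppose that (3) holds for all $s,t$ and that all $\|g^s\|\le G$. Suppose also that some $z\in[0,2]^q$ satisfies $A_s(z)\ge d_N+\eta$ for all $s$. Then there is a piecewise linear function satisfying A1–A2 on which every run of (1) begins with the given sequence. Its gap at $\lambda^N$ is at least $\eta/(4\sqrt qG)$.*

*Proof.* Put

$$\tilde d(\lambda)=\min_sA_s(\lambda)-3\sqrt q\,G\max_i(\lambda_i-2)_+.$$

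By (3), $\tilde d(\lambda^t)=d_t$. On the ellipsoid centered at $\lambda^s$ we have $\tilde d\le A_s\le d_{s+1}$, and the last inequality is strict except at $\lambda^{s+1}$. So $\lambda^{s+1}$ is the only maximizer. Also $\tilde d(z)\ge d_N+\eta$.

If $\lambda\ge0$ and $\mu=\max_i(\lambda_i-2)\ge1$, then $\|\lambda-\mathbf 1\|\le2\sqrt q\,\mu$. Therefore $\tilde d(\lambda)<\tilde d(\mathbf 1)$. The function $\tilde d/(4\sqrt qG)$ has all the required properties. $\square$

The lower bound uses coordinates that oscillate in pairs. Let $\theta>0$ and $c=\cosh\theta$. The *pair* associated with a positive sequence $y^s$ is

$$\lambda^s_\pm=y^s\quad(s\text{ even}),\qquad\lambda^s_\pm=y^se^{\pm\theta}\quad(s\text{ odd}).$$

**Lemma 3.** *Let $\xi=y^{s+1}/y^s\ge1/2$ and $b^s=c\xi-1$. Then $v_+^s+v_-^s=2b^s$, and for every $t$*

$$\sum_\pm v^s_\pm\Big(\frac{\lambda^t_\pm}{\lambda^s_\pm}-1\Big)\ge2b^s\Big(\frac{y^t}{y^s}-1\Big),\qquad\sum_\pm\frac{v^s_\pm}{\lambda^s_\pm}\ge\frac{2b^s}{y^s}.\tag{4}$$

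*Proof.* With $\theta'=(-1)^s\theta$ we have $v_\pm^s=\xi e^{\pm\theta'}-1$, which gives the sum. The vector $(\lambda^t_\pm/\lambda^s_\pm)$ equals $y^t/y^s$ times either $(1,1)$ or $(e^{\theta'},e^{-\theta'})$. The same holds for $(1/\lambda^s_\pm)$ with the factor $1/y^s$. Both inequalities now follow from

$$\sum_\pm v^s_\pm e^{\pm\theta'}-\sum_\pm v^s_\pm=2(c-1)\big(\xi(2c+1)-1\big)\ge0.\qquad\square$$

Note that $b^s$ stays positive when $y^s$ decreases slowly enough. A pair can therefore move towards zero while the supergradients favor increasing it.

## 4 Paths in Logarithmic Coordinates

We begin with a very long path along which some coordinate drops over every interval of length at least 3.

**Lemma 4.** *For integers $k\ge0$ and $n\ge2$ there is a piecewise linear path $\gamma:[0,\Sigma]\to\mathbb R_+^{k+3}$ such that*

*1) $\Sigma\ge F_k(n)$, $\gamma_i(0)\le n$ and $|\gamma_i'|\le3$;*

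*2) if $t'\ge t+3$, then $\gamma_i(t')\le\gamma_i(t)-1$ for some $i$.*

*Proof.* The coordinates are counters $\gamma_0,\dots,\gamma_k$ and two timers. Initially $\gamma_k=2$, the other counters vanish, and the timers equal $n$ and $0$.

Suppose that the timers equal $a$ and $0$, and let $j$ be the least index of a nonzero counter. A *$j$-round* consists of three linear segments:

- (i) $\gamma_j$ decreases by 1 in unit time.
- (ii) In time $a$, one timer goes from $a$ to $0$ and the other from $0$ to $a+1$. If $j\ge1$, then $\gamma_{j-1}$ simultaneously goes from $0$ to $2(a+1)$.
- (iii) $\gamma_j$ decreases by 1 in unit time.

The path ends when all counters vanish.

1) By induction on $j$, a $j$-round and the finitely many rounds that empty the lower counters again take the timer value from $a$ to at least $F_j(a)$. The inductive step is $F_{j-1}^{a+1}(a+1)\ge F_j(a)$. Hence the last round alone lasts at least $F_k(n)$. The other bounds are immediate.

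2) Suppose that $[t,t']$ contains no complete segment (i) or (iii). Then it meets only one segment (ii) and spends time at least 1 there, so a timer drops by at least 1.

Otherwise take the largest $j$ for which $[t,t']$ contains a complete unit segment of a $j$-round. The interval cannot meet segment (ii) of a $(j+1)$-round, since it would then contain one of the two adjacent unit segments. So $\gamma_j$ does not increase on $[t,t']$, and it drops by at least 1. $\square$

This path will be followed at a very low speed. Since every step must have length $r$, we add a periodic motion that takes up the rest of the step.

Let $K\ge1024$ be an integer, to be fixed in Section 5 as an absolute constant. Put $\alpha=9/K$ and $\theta=r^2/q$. Let $h$ be the least positive integer with

$$\sigma:=\frac{90}{2^{h+1}-1}\le\theta^2.$$

Then $h=O(\ln(q/r))$. We take $r$ so small that $\sigma\le1/K$.

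Consider a tree whose root has level $h$ and in which every node of level $j\ge1$ has $2K$ children of level $j-1$. The root owns one coordinate. A node of level $j<h$ that is the $p$-th child of its parent owns the coordinate $(j,p)$. Thus there are $2Kh+1$ *tree coordinates*.

List the nodes in depth-first order, each parent before its children. Assign them consecutive time intervals, of length $K^j$ for a node of level $j$. The root receives $[0,U]$, where $U=K^h$, and the total length is $T=(2^{h+1}-1)U$. Repeat this schedule with period $T$. The middle half of the interval of a node of level $j\ge1$ is its *core*.

Fix a $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. The tree coordinates $\ell_i(\tau)$ and an auxiliary function $\nu(\tau)$ are defined by three rules.

* **Rises.** A node with interval $I$ gives its coordinate the velocity $4\,|I\cap[\tau-\frac18,\tau+\frac18]|$.
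* **Falls.** On the core of a node with interval $[a,a+K^j]$, put $\omega=4(\tau-a)/K^j$. There all coordinates of level $j-1$ equal $-K^{j-1}\chi(\omega-2)$, and $\nu=K^{j-1}(\chi(\omega-1)-\chi(\omega-2))$. Outside the cores, $\nu=0$.
* **Return of the root.** The root coordinate starts at $0$ and decreases with speed $3U/T$ on $[T/3,2T/3]$ modulo $T$.

Between consecutive cores of level $j$, each coordinate of level $j-1$ rises exactly once, by $K^{j-1}$. So the rules are consistent and periodic, and a coordinate of level $j<h$ ranges over $[-K^j,0]$. Its rises and falls are separated by at least $K/4-1/8$. The rise and the return of the root are separated by more than $T/10$.

We complete $\ell$ with a path $\gamma$ from Lemma 4 and one more coordinate:

$$\ell_i(\tau)=-U\gamma_i(30\tau/T),\qquad\ell_*(\tau)=-\sigma\tau,\qquad0\le\tau\le T\Sigma/30.$$

Let $u(\tau)$ be the part of $\ell'(\tau)$ due to rises and falls. All entries of $\ell'-u$ are at most $\sigma$ in absolute value. The *gain* of coordinate $i$ on $[\tau,\tau']$ is $\ell_i(\tau')-\ell_i(\tau)$.

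**Lemma 5.** *The path has the following properties.*

*1) The function $u$ is Lipschitz in the norm $\|\cdot\|_1$ with an absolute constant. Also*

$$\|u\|_1\le17,\qquad\tfrac12\le\|u\|^2\le\tfrac98,\qquad\ell_i'\ge-\alpha,\qquad|\nu'|+\sigma\le\alpha,\qquad0\le\nu\le U/K.$$

*2) On an interval of length at most $1/2$, some tree coordinate gains at least half of that length.*

*3) Let $\tau'\ge\tau+r$, and let $J$ be the set of $i$ with $u_i<0$ somewhere in $[\tau,\tau']$. Let $H$ be the largest among $\max_{[\tau,\tau']}\nu-\nu(\tau)$ and the gains of the coordinates in $J$. Then some coordinate outside $J$ gains at least $H+r/2$.*

*4) If $u_i<0$ somewhere in $[\tau,\tau+1]$ and $\tau''<\tau$, then*

$$\ell_i(\tau'')-\ell_i(\tau)\le\max_{[\tau'',\tau]}\nu-\nu(\tau).$$

*Proof.* 1) At any time at most two coordinates rise, and their velocities sum to 1. At most $2K$ other coordinates fall, each with speed at most $8/K$. The claims follow from this and the defining formulas.

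2) At most two nodes contribute rises on such an interval. A coordinate that rises there does not also decrease there.

3) We always have $H\le U/K$. If $\tau'-\tau\ge T/10$, Lemma 4 supplies a gain of $U$, which is enough. So let $\tau'-\tau<T/10$. Then the root cannot both rise and decrease on the interval.

If the interval meets no core, then $H=0$. By 2), some tree coordinate gains $r/2$ on $[\tau,\tau+r]$, and it keeps this gain.

Otherwise choose a node of the highest level $j$ among those whose core is met. Its coordinate is not in $J$ and does not decrease on $[\tau,\tau']$. It has velocity 1 on the node's interval shortened by $1/8$ at each end.

If $[\tau,\tau']$ lies in this shortened interval, the gain is $\tau'-\tau$, while $H\le\alpha(\tau'-\tau)$. If not, the gain is at least $K^j/4-1/8$, while $H\le K^{j-1}$. The claim holds in both cases.

4) The point $\tau$ lies in a core in which coordinate $i$ falls. On the first half of this core, $\ell_i$ equals its global maximum $0$. On the second half, $\ell_i-\nu$ is constant. The inequality follows. $\square$

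## 5 Lower Complexity Bound

**Theorem 1.** *There are absolute constants $r_0>0$ and $C>0$ with the following property. Let $0<r\le r_0$, and let $k$ be an integer with $1\le k\le q/2-C\ln(q/r)$. Then*

$$\mathcal N(q,r,2^{-x})\ge F_k(x)$$

*for all sufficiently large integers $x$. The examples are piecewise linear, and the maximizer in (1) is unique at each of the counted steps.*

*Proof.* In this proof $O(\cdot)$ hides absolute constants. Choose an absolute constant $\beta>0$ with

$$\tfrac15e^{-\zeta/2}+\tfrac45\le e^{-\beta\zeta}\qquad(0\le\zeta\le282).\tag{5}$$

Fix $K$ so that $\alpha\le\min\{\beta/3,\,1/500\}$. Then take $r_0$ small enough for the estimates below. Put $\bar n=\lceil140/r\rceil$, and choose $L=L(q,r)$ with

$$L\ge2\bar n,\qquad\tfrac12\theta^2e^{Lr/2}\ge2+1/\sigma.\tag{6}$$

Use Lemma 4 with the parameters $k+1$ and $n\ge2$, and put $N=F_{k+1}(n)$. The path $\ell$ has $q'=2Kh+k+6$ coordinates, and $2q'+1\le q$ if $C$ is large enough.

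We represent each coordinate $i$ of $\ell$ by the pair associated with a sequence $y_i^s$. One further coordinate is denoted by $\lambda_\circ$. All remaining coordinates stay equal to 1.

**1) The sequence.** Let $S$ be the least even integer with $c^S\ge e^{LUn}$. The sequence is indexed by $s=-S,\dots,N$. For $s\le0$ put

$$y_i^s=c^{-(s+S)},\qquad\lambda_\circ^s=(1-\rho)^{s+S},\qquad\rho=(r^2-2q'\tanh^2\theta)^{1/2}.$$

Then $\lambda^{-S}=\mathbf 1$ and $r^2-r^4\le\rho^2\le r^2$. For $s<0$ the entries of $v^s$ in each pair are $\pm\tanh\theta$. Hence $\|v^s\|=r$ and $b_i^s=0$.

For $s\ge0$ put

$$y_i^s=c^{-S}e^{L(\ell_i(\tau_s)-\ell_i(0))},\qquad\tau_0=0,\qquad\tau_{s+1}=\tau_s+\delta_s/L.$$

For $s\ge1$ put $\lambda_\circ^s=(1-r^2)\lambda_\circ^0$.

To choose $\delta_s$, let $\hat u\in\mathbb R^q$ have the entry $u_i$ at both members of pair $i$ and zeros elsewhere. Then $1\le\|\hat u\|\le3/2$. For any trial value $\delta_s\in[r/2,2r]$, item 1) of Lemma 5 and the bounds $q\sigma\le q\theta=r^2$ give

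$$\|v^s-\delta_s\hat u(\tau_s)\|_1=O(r^2).$$

By continuity, some $\delta_s\in[r/2,2r]$ yields $\|v^s\|=r$. For this choice

$$\Big\|v^s-r\frac{\hat u(\tau_s)}{\|\hat u(\tau_s)\|}\Big\|_1=O(r^2),\qquad\sum_i2|b_i^s|\le\|v^s\|_1\le35r.\tag{7}$$

The path is long enough, because $\tau_N\le N\le T\Sigma/30$. Since $\ell_i(\tau)-\ell_i(0)\le Un$, all points lie in $(0,e^\theta]^q$.

If $u_i\ge0$ throughout $[\tau_s,\tau_{s+1}]$, then

$$b_i^s\ge(1+\theta^2/2)e^{-2r\sigma}-1\ge\theta^2/4.\tag{8}$$

For $s\ge0$ set

$$m_s=e^{L(\nu(\tau_s)-\sigma\tau_s)}.$$

Every coordinate of $\lambda^s$ is at least $2^{-S-1}e^{-LU-L\sigma\tau_s}$. Hence $\|g^s\|\le G_0:=2^{S+1}e^{2LU}$ for $s\ge0$. For $s<0$ set

$$m_s=\Gamma r^{2s},\qquad\Gamma=2\sqrt q\,G_0+\sum_{j\ge0}m_j.$$

Items 2)–5) verify (3).

**2) Nearby points.** Let $s,j\ge0$ be distinct steps with $|\tau_j-\tau_s|\le r$. Put

$$\zeta=L|\tau_j-\tau_s|\ge\frac r2,\qquad w=\frac{\lambda^j}{\lambda^s},\qquad\pi=\frac{(v^s)^2+(v^j)^2}{2r^2}.$$

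Then $\pi$ is a probability vector, and $e^{-\alpha\zeta}\le m_j/m_s\le e^{\alpha\zeta}$. We have $\Phi(s,j+1)-\Phi(s,j)=r^2Y$, where

$$Y=r^{-2}(v^sv^j,w)=(\pi,w)-\frac1{2r^2}\big((v^s-v^j)^2,w\big).$$

By (7) and the Lipschitz property of $u$, $\|v^s-v^j\|=O(r^2)$. So the subtracted term is $O(r^2)\|w\|_\infty$.

Let $i$ be the path coordinate with the largest gain between the two times. By item 2) of Lemma 5, this gain is at least $\zeta/(2L)$. Hence $u_i\ge\frac12-O(r)$ at both times. By (7), pair $i$ has $\pi$-mass at least $\frac29-O(r)\ge\frac15$.

Let $j>s$, and put $W=y_i^j/y_i^s\ge e^{\zeta/2}$. Up to factors $1+O(r^2)$, all entries of $w$ lie in $[e^{-\alpha\zeta},W]$, and those of pair $i$ equal $W$. The arithmetic–geometric mean inequality and $\zeta\ge r/2$ give

$$Y\ge(1-O(r^2))\big(\tfrac15W+\tfrac45e^{-\alpha\zeta}\big)\ge(1-O(r^2))e^{(1/10-\alpha)\zeta}\ge e^{\alpha\zeta}\ge\frac{m_j}{m_s}.$$

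Summing over $j$ proves (3) for $0\le s<t$ with $\tau_t-\tau_s\le r$.

Now let $s-\bar n\le j<s$. Then $\zeta\le282$, and $\tau_s-\tau_j\le r$ by (6). Using (5), we obtain

$$Y\le(1+O(r^2))e^{\alpha\zeta}\big(\tfrac15e^{-\zeta/2}+\tfrac45\big)\le e^{-\alpha\zeta}\le\frac{m_j}{m_s}.$$

Summing over $j$ proves (3) for $0\le t<s$ with $s-t\le\bar n$.

**3) The distant future.** Let $s\ge0$ and $\tau_t-\tau_s>r$. Apply item 3) of Lemma 5 to $[\tau_s,\tau_t]$. The coordinate $\lambda_\circ$ contributes a nonnegative amount to $\Phi(s,t)$. By (4), (7), (8) and (6),

$$\Phi(s,t)\ge\tfrac12\theta^2e^{L(H+r/2)}-e^{LH}-1\ge e^{LH}/\sigma.$$

On the other hand,

$$\frac{d_t-d_s}{m_s}\le r^2e^{LH}\sum_{j\ge0}e^{-\sigma rj/2}\le e^{LH}/\sigma.$$

**4) The distant past.** Let $0\le t<s-\bar n$, and put $\mu=\max_{t\le j\le s}m_j/m_s\ge1$. Here $v_\circ^s=0$.

If $b_i^s<0$, then (8) shows that $u_i<0$ somewhere during step $s$. Item 4) of Lemma 5 then gives $y_i^t/y_i^s\le e^{2r\alpha}\mu\le2\mu$. By (4) and (7),

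$$-\Phi(s,t)\le\sum_i2b_i^s(1-y_i^t/y_i^s)\le70r\mu.$$

At least $\bar n$ indices $j\in[t,s-1]$ are within distance $\bar n$ of an index attaining $\mu$. Each of them has $m_j/m_s\ge\mu e^{-282\alpha}\ge\mu/2$. Hence

$$\frac{d_s-d_t}{m_s}\ge\frac{r^2\bar n\mu}2\ge70r\mu.$$

**5) The initial phase.** Let $s<0$. By (4), the pairs contribute nonnegative amounts to $\Phi(s,t)$. For $t\ge s+2$ we get

$$\Phi(s,t)\ge\rho\big(1-(1-\rho)(1-r^2)\big)\ge r^2+r^3/2.$$

Since $\sum_{j>s}m_j\le2r^2m_s$, we have $(d_t-d_s)/m_s\le r^2+2r^4$. Therefore

$$A_s(\lambda^t)-d_t\ge m_sr^3/4\ge r/4.\tag{9}$$

For $t<s<0$,

$$-\Phi(s,t)\le r2^{s-t}\le r^2m_t/m_s\le(d_s-d_t)/m_s.$$

For $t<0\le s$,

$$-m_s\Phi(s,t)=(g^s,\lambda^s-\lambda^t)\le2\sqrt q\,G_0\le r^2m_{-1}\le d_s-d_t.$$

This completes the proof of (3).

**6) The remaining gap.** Obtain $z$ from $\lambda^N$ by adding $1/2$ to both members of the pair that represents $\ell_*$. By (4),

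$$A_s(z)\ge A_s(\lambda^N)+m_sb_*^s/y_*^s.$$

For $s\ge0$ we have $m_s\ge y_*^s$, and (8) applies. For $s<0$ we have $b_*^s=0$, and (9) applies. In both cases $A_s(z)\ge d_N+\theta^2/4$.

For fixed $q$ and $r$, the number $S$ grows linearly in $n$, and $\sum_{j\ge0}m_j$ is bounded independently of $n$. Also $\|g^s\|\le\Gamma r^{-2S}2^{S+1}$ for every $s$. So Lemma 2 gives a problem whose gap after $S+N$ steps exceeds $2^{-C_1n}$, where $C_1=C_1(q,r)$.

Take $n=\lfloor x/C_1\rfloor$. For large $x$,

$$\mathcal N(q,r,2^{-x})\ge F_{k+1}(n)\ge F_k(F_1^n(n))\ge F_k(x).\qquad\square$$

**Corollary.** *Let $r(q)\le r_0$ and $\ln(1/r(q))=o(q)$. Then no primitive recursive function of $q$ and $x$ bounds $\mathcal N(q,r(q),2^{-x})$.*

Indeed, such a function is at most $F_j^\kappa(\max\{q,x\})$ for some $j$ and $\kappa$. Fix $q$ so large that Theorem 1 applies with $k=j+1$, and let $x\to\infty$.

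**Remark 1.** Nonsmoothness is not essential. Mollify $d$, subtract a small multiple of $(1+\|\lambda\|^2)^{1/2}$, and rescale to keep A1. Assumption A2 persists, by concavity and the strict inequality in the proof of Lemma 2. The finitely many counted iterates are unique maximizers, so they change arbitrarily little. Hence Theorem 1 also holds for strictly concave $C^\infty$ functions. For these, the primal objective $f$ of Section 2 is continuously differentiable.

## 6 Upper Complexity Bound

The construction spends two multipliers on each level of the hierarchy. We now show that two are necessary.

**Theorem 2.** *If $0<r\le10^{-4}/\sqrt q$, then for all sufficiently large integers $x$*

$$\mathcal N(q,r,2^{-x})<F_{\lfloor q/2\rfloor+4}(x).$$

Throughout this section, $x$ is large in terms of $q$ and $r$. Fix a run with $\Delta_N>2^{-x}$. The *depth* of coordinate $i$ at time $s$ is $p_i^s=\log_2(3/\lambda_i^s)$. We have

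$$0\le p_i^s\le s+2,\qquad|p_i^{s+1}-p_i^s|\le2|v_i^s|\le\tfrac12.$$

If $v_i^s\ge0$, the depth decreases by at least $v_i^s$.

For an integer $M\ge x$, let $B_k(M)$ be the first time in $[M,N]$ at which fewer than $k$ coordinates have depth at most $M$. If there is no such time, put $B_k(M)=\max\{M,N\}$. Then $B_0(M)\ge N$, and $B_k(M)=M$ for $k>q$.

**Lemma 6.** *Let $0\le k\le q$ and $M\ge x$. Put $Z=q(M+4)^q$ and $\Lambda=2^q+Z+2^Z+1$. Define*

$$t_0=M,\qquad H_l=4^{t_{l-1}},\qquad t_l=B_{k+2}(2H_l).$$

*Then $B_k(M)\le t_\Lambda$.*

*Proof.* Suppose that $t_\Lambda<B_k(M)$. Then $t_\Lambda<N$, and at every time in $[M,t_\Lambda]$ at least $k$ coordinates have depth at most $M$. For $1\le l\le\Lambda$, at most $k+1$ coordinates have depth at most $2H_l$ at time $t_l$.

Let $O_l$ consist of the $\max\{q-k-1,0\}$ deepest coordinates at time $t_l$. Consider the block of steps

$$I_l=[t_l-H_l,t_l)\subset(t_{l-1},t_l).$$

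During $I_l$, the coordinates in $O_l$ have depth greater than $H_l$. For $s\in I_l$, let $i(s)$ be a deepest coordinate outside $O_l$. All other coordinates outside $O_l$ have depth at most $M$.

For a given $l$, write $R_s=d_{t_l}-d_s$. By (2),

$$R_{s+1}/m_s\le(v^s,\lambda^t/\lambda^s-\mathbf 1)\qquad(s<t_l\le t\le N).\tag{10}$$

**1) Exceptional blocks.** Call $l$ *exceptional* if $R_{s+1}>H_lm_s$ for some $s=s_l<t_l$. In that case (10) shows that for every $t\in[t_l,N]$ some coordinate satisfies

$$p_i^{s_l}-p_i^t>\log_2H_l\ge t_{l-1}+2.$$

In particular, $s_l>t_{l-1}$. Put $D_l=\{i:p_i^{s_l}>t_{l-1}+2\}$.

If $l<l'$ are both exceptional, take $t=s_{l'}$. The coordinate found above belongs to $D_l$. It does not belong to $D_{l'}$, because $p_i^t<p_i^{s_l}\le t_{l'-1}+2$. So the sets $D_l$ are distinct, and at most $2^q$ indices are exceptional.

**2) Most steps of the other blocks are slow.** Call $s\in I_l$ *slow* if $R_{s+1}\ge m_s/20$, and *fast* otherwise. Let $l$ be non-exceptional, and put $H=H_l$ and $a=t_l-H$.

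For $s<t_l$ we have $R_s\ge R_{s+1}+r^2m_s\ge(1+r^2/H)R_{s+1}$. Therefore

$$\sum_{s<a}\frac1{m_s}\le H\sum_{s<a}\frac1{R_{s+1}}\le\frac{H(1+H/r^2)}{R_a}.$$

Also $R_a\le\Delta_0\le2\sqrt q$. Item 3) of Lemma 1 gives $P_a+\sqrt q/r\le C_2H^2/R_a$, where $C_2=C_2(q,r)$. Item 2) then gives

$$R_{t_l-1}\ge r^2m_{t_l-1}\ge\frac{r^22^{-x}(1-r^2)^H}{C_2H^2}\,R_a\ge e^{-2r^2H}R_a.$$

The last inequality uses $H\ge4^x$.

A fast step $s<t_l-1$ has $R_s/R_{s+1}\ge1+20r^2\ge e^{19r^2}$. So $I_l$ contains at most $2H/19+1\le H/8$ fast steps.

**3) Types.** The *type* of $s\in I_l$ consists of $O_l$, $i(s)$, and the numbers $\min\{\lfloor p_j^s\rfloor,M+2\}$ for $j\notin O_l$. There are at most $Z$ types.

Let $s\in I_l$ and $t\in I_{l'}$ have the same type, with $l<l'$. Put $i=i(s)$ and $w=\lambda^t/\lambda^s$. Then $w_j\le2$ for all $j\ne i$. For $j\notin O_l$ this holds because the integer parts of the depths agree. For $j\in O_l$ it holds because $p_j^t>H_{l'}\ge p_j^s$.

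Thus (10) gives $v_i^sw_i\ge R_{s+1}/m_s-r\sqrt q$. In particular,

$$v_i^sw_i\ge\tfrac1{40}\quad\text{if $s$ is slow},\qquad v_i^sw_i\ge-10^{-4}\quad\text{if $s$ is fast}.\tag{11}$$

Call $l$ *new* if $I_l$ has a slow step whose type belongs to no slow step of an earlier block. At most $Z$ indices are new.

Suppose that $l$ is not new and that $t\in I_l$ is slow. Apply (11) with a slow step $s$ of the same type from an earlier block. It gives $w_i\ge1/(40r)\ge4$, so $p_i^t\le p_i^s-2$. Since the truncated depths agree, we conclude that

$$M+2\le p_{i(t)}^t\le t_{l-1}.\tag{12}$$

**4) A single coordinate cannot sustain the slow steps.** Let $l$ be neither exceptional nor new. For $i\notin O_l$ and an integer $y\in[M+2,t_{l-1}]$, define

$$X(i,y)=\{s\in I_l\text{ slow}: y\le p_i^s<y+1\},$$

$$X^+(i,y)=\{s\in I_l: y-1\le p_i^s<y+2\}.$$

On $X^+(i,y)$ we have $i(s)=i$. So each fast step lies in at most three sets $X^+$. By (12), each slow step lies in some set $X$. Using 2), we can therefore choose $(i,y)$ with

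$$|X(i,y)|-\#\{\text{fast steps in }X^+(i,y)\}\ge\frac{H_l}{2qt_{l-1}}.\tag{13}$$

Label $l$ by the nonempty set of types that occur in the chosen $X^+$.

More than $2^Z$ indices receive a label, so two indices $l<l'$ receive the same one. They have the same $i$. Let $y$ and $y'$ be their chosen integers, and put $W=2^{y-y'}\le2^{t_{l-1}}$.

Every step of $X^+(i,y)\subset I_l$ has a step of the same type in $X^+(i,y')\subset I_{l'}$. For these two steps $W/8\le w_i\le8W$. By (11), each slow step of $X^+(i,y)$ decreases $p_i$ by at least $1/(320W)$. Each fast step increases it by at most $16\cdot10^{-4}/W\le1/(320W)$.

Now follow the projection of $p_i^s$ onto $[y-\frac12,y+1]$ during $I_l$. Steps outside $X^+(i,y)$ do not change it. Steps in $X(i,y)$ decrease it by the full decrease of $p_i$. Its range has length $3/2$, so the left side of (13) is at most

$$480W\le480\cdot2^{t_{l-1}}.$$

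This contradicts (13), because $H_l=4^{t_{l-1}}$ and $t_{l-1}\ge x$ is large. $\square$

*Proof of Theorem 2.* Suppose that $B_{k+2}(M)\le F_j^\kappa(M)$ for all $M\ge x$, where $j\ge2$ and $\kappa$ depends only on $q$. Since $2\cdot4^t\le F_2^2(t)$, Lemma 6 gives

$$B_k(M)\le F_j^{(\kappa+2)\Lambda}(M)\le F_{j+1}\big((\kappa+2)\Lambda\big)\le F_{j+1}^{\kappa'}(M).$$

Here $\kappa'$ depends only on $q$, because $\Lambda$ is at most exponential in a polynomial in $M$.

The hypothesis holds with $j=2$ for $k+2=2\lfloor q/2\rfloor+2>q$. After $\lfloor q/2\rfloor+1$ applications we reach $k=0$. So for some $\kappa=\kappa(q)$ and all large $x$,

$$N\le B_0(x)\le F^\kappa_{\lfloor q/2\rfloor+3}(x)<F_{\lfloor q/2\rfloor+4}(x).\qquad\square$$

**Remark 2.** For the radii of Theorem 2, every cluster point of a run is optimal. Hence for all large $s$ there is an optimal $z\le2\lambda^s$. Otherwise the offending iterates would have a convergent subsequence, and its limit would be such a $z$ for all its late terms.

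If $\Delta_{s+1}>0$, then (2) with this $z$ gives

$$\Delta_{s+1}\le(\sqrt q/r-1)(\Delta_s-\Delta_{s+1}).$$

So $\Delta_{s+1}\le(1-r/\sqrt q)\Delta_s$ for all large $s$. This is the argument of [13, Lemma 3] for a fixed radius. Theorem 1 shows how long one may have to wait for it to apply.

## 7 Concluding Remarks

Take $r=c_0/\sqrt q$ with $c_0=\min\{r_0,10^{-4}\}$. Every run of the IEM on a problem satisfying A1–A2 then eventually converges with ratio $1-c_0/q$. Nevertheless, its worst-case complexity lies between levels $q/2-O(\ln q)$ and $q/2+4$ of the fast-growing hierarchy.

These results concern a fixed radius. They do not address Theorem 4 of [13], where the scaling parameters are prescribed and the radii vary. They do show that the equivalence between a proximal step and an ellipsoid step does not carry a useful complexity bound over to Dikin's radius rule.

Our hard functions use one affine piece per step. The lower bound is therefore in terms of dimension and accuracy, and it says nothing about the bit complexity of linear programming.

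Two questions remain open. One is whether the $O(\ln(q/r))$ gap between the two levels can be closed. The other is how small $r$ must be, as a function of $q$, for a bound of order $\ln(1/\epsilon)$ to hold uniformly. Among radii $r\le r_0$, Theorem 1 shows that it must be at least exponentially small.

## References

[1] Allamigeon X., Benchimol P., Gaubert S., Joswig M. "Log-barrier interior point methods are not strongly polynomial," SIAM J. Appl. Algebra Geom., 2, 140–178, 2018.

[2] Allamigeon X., Gaubert S., Vandame N. "No self-concordant barrier interior point method is strongly polynomial," arXiv:2201.02186, 2022.

[3] De Marchi A., Malitsky Y., Taylor A. B. "Mirror descent algorithms with logarithmic barriers," arXiv:2608.22834, 2026.

[4] Dikin I. "Iterative solution of problems of linear and quadratic programming," Soviet Math. Doklady, 8, 674–675, 1967.

[5] Figueira D., Figueira S., Schmitz S., Schnoebelen Ph. "Ackermannian and primitive-recursive bounds with Dickson's Lemma," Proc. LICS 2011, 269–278; arXiv:1007.2989.

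[6] Gruntkowska K., Li H., Rane A., Richtárik P. "The ball-proximal (='broximal') point method: a new algorithm, convergence theory, and applications," arXiv:2502.02002, 2025.

[7] Mascarenhas W. "The affine scaling algorithm fails for stepsize 0.999," SIAM J. Optim., 7, 34–46, 1997.

[8] Matioli L., Gonzaga C. "A new family of penalties for augmented Lagrangian methods," Numer. Linear Algebra Appl., 15, 925–944, 2008.

[9] McAloon K. "Petri nets and large finite sets," Theoret. Comput. Sci., 32, 173–183, 1984.

[10] Megiddo N., Shub M. "Boundary behavior of interior point algorithms in linear programming," Math. Oper. Res., 14, 97–146, 1989.

[11] Monteiro R., Tsuchiya T. "Global convergence of the affine scaling algorithm for convex quadratic programming," SIAM J. Optim., 8, 26–58, 1998.

[12] Monteiro R., Wang Y. "Trust region affine scaling algorithms for linearly constrained convex and concave programs," Math. Programming, 80, 283–313, 1998.

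[13] Polyak R. "Lagrangian Transformation and interior ellipsoid methods in convex optimization," manuscript dated November 16, 2012; Optimization Online, no. 3870, 2013.

[14] Rackoff C. "The covering and boundedness problems for vector addition systems," Theoret. Comput. Sci., 6, 223–231, 1978.

[15] Sun J. "A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions," Math. Programming, 60, 69–79, 1993.

[16] Taylor A. B., Hendrickx J., Glineur F. "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," Math. Programming, 161, 307–345, 2017.

[17] Ye Y., Tse E. "An extension of Karmarkar's projective algorithm for convex quadratic programming," Math. Programming, 44, 157–179, 1989.
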